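\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Agg}{\operatorname{Agg}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\expert}{{\pi_{\mathrm E}}}
\newcommand{\ctrue}{c_{\mathrm{true}}}
\newcommand{\DE}{\mathcal{D}_{\mathrm E}}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\Ot}{\widetilde{\mathcal O}}

\title{A Short Proof of the IL-SOAR Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

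\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short and elementary proof of the sample complexity theorem of Viel, Viano and Cevher for tabular SOAR, an imitation learning algorithm that explores through an ensemble of critics. The proof covers both aggregation rules, and both state-only and state-action demonstrations. Its main step is an identity which shows that the ensemble is optimistic and accurate for all value functions at once.

\noindent The bound also improves. The number of episodes scales with $S^2A$ instead of $S^4A$, where $S$ and $A$ count the states and actions.
\end{abstract}

\section{Introduction}

Tabular SOAR-IL \cite{soar} alternates a gradient step on a cost with a multiplicative weights step on a policy. To explore, it splits the observed transitions into $L$ batches, builds a critic from each, and aggregates the critics optimistically. A general MDP is first binarized, so that each state-action pair has at most two successors. For $L=\lceil 36\log(SAK/\delta)\rceil$, $K$ episodes and an expert dataset $\DE$, the main theorem of Viel, Viano and Cevher \cite[Theorem 3.4]{soar} states that, with probability at least $1-5\delta$,
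\begin{equation}\label{eq:original}
\frac{\Reg(K)}{K}\le
\Ot\left(\sqrt{\frac{S^4A\log(1/\delta)}{(1-\gamma)^5K}}\right)
+\sqrt{\frac{S^2A\log(SA/\delta)(\log S+2)^2}{(1-\gamma)^2|\DE|}} .
\end{equation}
As in their proof, $\Ot$ absorbs logarithmic factors, including powers of $L$.

That proof is the only one we know of. It derives optimism from an imported binomial estimate and a case analysis. It derives accuracy from a covering of the value functions, followed by a separate calculation for each aggregation rule. It also uses an extended performance difference lemma, a regret bound for the regularized leader, Pinsker's inequality with a perturbation lemma for occupancy measures, and a multiplicative martingale bound for visit counts.

\paragraph{A simpler proof}
Three observations replace these tools.
\begin{itemize}
\item With two successors, the error of each critic is an explicit function of one binomial count. This identity gives optimism and accuracy for every value function and for both rules (Lemma~\ref{lem:ensemble}).
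\item One pointwise lower bound on $\log(\pi^{k+1}/\pi^k)$ controls both the comparison with the expert and the drift of the learner (Lemma~\ref{lem:policy}).
\item The last pair of an episode is an exact sample from the occupancy measure. Counting only these pairs is enough to sum the errors.
\end{itemize}
The only tail bounds we import are those of Markov and Hoeffding--Azuma. No lemma of \cite{soar} is used.

\paragraph{What is borrowed}
The algorithm and the binarization come from \cite{soar}, and the batch estimator from \cite{batch}. The split into a policy regret and a cost regret is from \cite{shani}. The telescoping scheme in Lemma~\ref{lem:policy} is due to Moulin and Neu \cite{mn}. The binomial inequality that we need is known, and we prove it in a few lines (Lemma~\ref{lem:binomial}). Appendix~\ref{app:related} gives further credits.

\section{Preliminaries and Notation}

Consider a finite MDP with $S$ states, transition kernel $P$, initial distribution $\nu_0$, discount $\gamma\in[0,1)$ and horizon $H=1/(1-\gamma)$. Each state has at most $A$ actions. We assume $A\ge2$, since otherwise there is only one policy, and we fix $\delta\in(0,1/5)$. We write $z=(s,a)$ for a state-action pair and $PV(z)=\sum_{x}P(x|z)V(x)$. A function of the state is also viewed as a function of the pair. The MDP is \emph{binary} if every $P(\cdot|z)$ is supported on at most two states.

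\medskip\noindent\textbf{Value functions and occupancy measures}
An episode of a policy $\pi$ starts from $\nu_0$ and consists of $T$ transitions, where $T$ is drawn independently with $\PP(T>t)=\gamma^t$. Thus $\E T=H$. The last pair played has law
$d^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP_\pi((s_t,a_t)=z)$.
The expected discounted cost of $\pi$ is $\ip{\nu_0}{V^\pi_c}=H\ip{c}{d^\pi}$. For any function $V$ of the state, telescoping gives
\begin{equation}\label{eq:flow}
\ip{V-\gamma PV}{d^\pi}=(1-\gamma)\ip{\nu_0}{V},
\end{equation}
and the right side does not depend on $\pi$.

\medskip\noindent\textbf{Imitation Learning}
Let $\phi(s,a)\in\mathbb R^D$ be the basis vector $\mathbf e_s$ in the state-only setting ($D=S$) and $\mathbf e_{s,a}$ in the state-action setting ($D=SA$). The unknown cost is $\ctrue(z)=\ip{w^\star}{\phi(z)}$ with $w^\star\in[0,1]^D$. Put $\mu^\pi=\E_{z\sim d^\pi}\phi(z)$. As in \cite{soar}, $\DE$ consists of independent samples from the expert's occupancy measure $\mu^\expert$. Their empirical distribution is $\widehat\mu_{\mathrm E}$.

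\medskip\noindent\textbf{Concentration}
We use the Hoeffding--Azuma inequality \cite{hoeffding} in the following form. Suppose that each of $K$ martingale differences lies in an interval of length $R$ determined by the past. Then their sum exceeds $t>0$ with probability at most $\exp(-2t^2/(KR^2))$.

\section{The Algorithm}

For $u\in[0,\infty)^L$, let $\bar u$ be the mean of its entries and let $\sigma(u)=\norm{u-\bar u\mathbf 1}_2$. The two aggregation rules of \cite{soar} are
\[
\Agg(u)=\min_\ell u_\ell\quad\text{(Min)},\qquad
\Agg(u)=\max\{\bar u-\sigma(u),0\}\quad\text{(Mean-Std)}.
\]
Since $|u_\ell-\bar u|\le\sigma(u)$ for each $\ell$, both rules satisfy
\begin{equation}\label{eq:agg}
\max\{\bar u-\sigma(u),0\}\le\Agg(u)\le\min_\ell u_\ell .
\end{equation}
We use nothing else about them. By \eqref{eq:agg} and induction, the iterates $Q^k$ and $V^k$ of Algorithm~\ref{alg} take values in $[0,H]$.

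\begin{algorithm}[h]
\caption{Tabular SOAR-IL \cite{soar}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Step sizes $\eta,\alpha$, ensemble size $L$, expert estimate $\widehat\mu\ge0$ with $\norm{\widehat\mu}_1\le1$.
\STATE Let $\pi^1$ be uniform, $V^1=0$ and $w^0\in[0,1]^D$.
\FOR{$k=1,\dots,K$}
\STATE Run an episode of $\pi^k$, and let $z^k$ be its last pair.
\STATE For each pair $z$, store the successor seen on the $i$th visit overall in batch $i \bmod L$ of $z$.
\STATE Set $\widehat P^k_\ell(x|z)=X_\ell(x)/(n_\ell+2)$, where batch $\ell$ of $z$ has $n_\ell$ entries, $X_\ell(x)$ of them equal to $x$.
\STATE Set $w^k=\Pi_{[0,1]^D}\big[w^{k-1}+\alpha(\phi(z^k)-\widehat\mu)\big]$ and $c^k(z)=\ip{w^k}{\phi(z)}$.
\STATE Set $Q^{k+1}(z)=c^k(z)+\gamma\Agg\big(\widehat P^k_1V^k(z),\dots,\widehat P^k_LV^k(z)\big)$.
\STATE Set $\pi^{k+1}(a|s)\propto\pi^k(a|s)e^{-\eta Q^{k+1}(s,a)}$ and $V^{k+1}(s)=\ip{\pi^{k+1}(\cdot|s)}{Q^{k+1}(s,\cdot)}$.
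\ENDFOR
\STATE \textbf{Return} the uniform mixture $\widehat\pi^K$ of $\pi^1,\dots,\pi^K$.
\end{algorithmic}
\end{algorithm}

Here $\Pi$ is the Euclidean projection. A footnote in \cite{soar} calls the cost set the unit $\ell_\infty$ ball. We use its nonnegative part, which that paper's definition of costs and its use of $V^k\ge0$ require.

\subsection{Guarantees in the tabular case}\label{sec:guarantee}

Following \cite[Remark 4.1]{soar}, the algorithm is run on the \emph{binarization} of the given MDP, which we now spell out. Label the states by distinct binary strings of length $h=\max\{1,\lceil\log_2S\rceil\}$. When $(s,a)$ is played, the label of the successor is revealed one bit per step. The intermediate states are the triples $(s,a,\omega)$, where $\omega$ is a prefix of length $1,\dots,h-1$. Each has a single action and $\phi=0$, hence zero cost. Each bit is drawn from its conditional law under $P(\cdot|s,a)$ given the preceding bits. Unreachable prefixes get an arbitrary deterministic transition. Set
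\[
\beta=\gamma^{1/h},\qquad
\Hb=\frac1{1-\beta}\le\frac h{1-\gamma},\qquad
\kappa=\frac{1-\beta}{1-\gamma}\le1 .
\]
With discount $\beta$, this is a binary MDP with $M=SA(2^h-1)\le2S^2A$ pairs and the same policies as before.

The original states occur exactly at times $0,h,2h,\dots$. So every policy keeps its value, and $\mu^\pi$ is multiplied by $\kappa$. Accordingly, the algorithm receives $\widehat\mu=\kappa\widehat\mu_{\mathrm E}$. A binarized episode of length $T$ uses $\lceil T/h\rceil$ real transitions, and $\PP(\lceil T/h\rceil>t)=\gamma^t$. It can therefore be simulated with one ordinary episode, without knowledge of $P$.

\begin{definition}\textbf{Regret}
Let $\Reg(K)=\sum_{k=1}^K\ip{\nu_0}{V^{\pi^k}_{\ctrue}-V^{\expert}_{\ctrue}}$. Then $\Reg(K)/K$ is the amount by which the expected cost of $\widehat\pi^K$ exceeds that of the expert.
\end{definition}

\begin{theorem}\label{thm:main}\textbf{Main Result}
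Take any finite MDP, either kind of demonstrations and either aggregation rule. Run Algorithm~\ref{alg} on the binarization with
\[
L=\lceil36\log(SAK/\delta)\rceil,\qquad
\eta=\sqrt{\frac{\log A}{\Hb^3K}},\qquad
\alpha=\sqrt{\frac DK}.
\]
With probability at least $1-5\delta$,
\begin{equation}\label{eq:main}
\frac{\Reg(K)}K\le
2\sqrt{\frac{\Hb^5\log A}{K}}
+36\Hb^2L\sqrt{\frac{S^2A}{K}}
+\frac1{1-\gamma}\sqrt{\frac{2D\log(2/\delta)}{|\DE|}} .
\end{equation}
\end{theorem}

\begin{remark}
This implies \eqref{eq:original}. The first two terms of \eqref{eq:main} are $\Ot\big(\sqrt{S^2A/((1-\gamma)^5K)}\big)$. The third is at most $1/\sqrt2$ times the second term of \eqref{eq:original}, because $D\le SA$, $SA\ge2$ and $(\log S+2)^2\ge4$.

The sample complexity statement follows too. The dataset size in \cite{soar} makes the second term of \eqref{eq:original} equal to $\epsilon$, so our third term is at most $\epsilon/\sqrt2$. Taking $K=\Ot\big(S^2A/((1-\gamma)^5\epsilon^2)\big)$ brings the sum of the other two below $\epsilon/4$. Then $\widehat\pi^K$ costs at most $\epsilon$ more than the expert, with probability at least $1-5\delta$.
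\end{remark}

\begin{remark}
The values of $L$ and $\eta$ are those of \cite{soar}. The original statement leaves $\alpha$ open, and we scale it with the diameter $\sqrt D$ of the cost set. Here, as in the original proof, binarization is a preprocessing step of the algorithm; Cassel and Rosenberg \cite{qom} read the theorem in the same way. Appendix~\ref{app:direct}, which is not needed for Theorem~\ref{thm:main}, removes this step at the price of a larger ensemble.
\end{remark}

\section{Theoretical analysis}

We bound the regret of each player separately. The next two theorems concern Algorithm~\ref{alg} on any binary MDP in which each $\phi(z)$ is zero or a basis vector. In them and in their proofs, $\gamma$, $H$, $d^\pi$ and $\mu^\pi$ refer to that MDP, and $M$ is its number of pairs. We abbreviate $d^k=d^{\pi^k}$ and $\mu^k=\mu^{\pi^k}$. Sums over $k$ run from $1$ to $K$.

\begin{theorem}\label{thm:policy}\textbf{Policy Regret}
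If $L\ge3\log(3MKH/\delta^2)$, then with probability at least $1-3\delta$,
\[
\sum_k\ip{c^k}{d^k-d^\expert}\le\frac{\log A}\eta+\eta H^3K+19HL\sqrt{MK}.
\]
\end{theorem}

\begin{theorem}\label{thm:cost}\textbf{Cost Regret}
If $\alpha=\sqrt{D/K}$, then with probability at least $1-\delta$,
\[
\sum_k\ip{\ctrue-c^k}{d^k-d^\expert}\le4\sqrt{DK}+\sqrt{2K\log(1/\delta)}+K\norm{\widehat\mu-\mu^\expert}_1 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K<\Hb$, then \eqref{eq:main} is trivial, since $\Reg(K)/K\le\Hb\le\Hb^2/\sqrt K$. Otherwise
\[
3MK\Hb/\delta^2\le6S^2AK^2/\delta^2\le(SAK/\delta)^4,
\]
so both theorems apply to the binarization, conditionally on $\DE$. Add their bounds and multiply by $\Hb/K$. We have $D\le M$, $\log(1/\delta)\le L$ and $\kappa\Hb=1/(1-\gamma)$. Hence, with probability at least $1-4\delta$,
\[
\frac{\Reg(K)}K\le2\sqrt{\frac{\Hb^5\log A}K}+25\Hb^2L\sqrt{\frac MK}+\frac{\norm{\widehat\mu_{\mathrm E}-\mu^\expert}_1}{1-\gamma},
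\]
where the last term refers to the original MDP. Note that $25\sqrt M\le36\sqrt{S^2A}$. Finally,
$\norm{\widehat\mu_{\mathrm E}-\mu^\expert}_1=2\max_{B\subseteq[D]}(\widehat\mu_{\mathrm E}(B)-\mu^\expert(B))$.
By Hoeffding's inequality, this exceeds $\sqrt{2D\log(2/\delta)/|\DE|}$ with probability at most $2^D(\delta/2)^D\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}

The first lemma treats the critics at one pair. It holds for all $V$ at once, so it may be applied to the data-dependent $V^k$.

\begin{lemma}\label{lem:ensemble}
Fix a pair $z$ and an integer $N\ge0$. Deal $N$ independent samples from $P(\cdot|z)$ in turn into $L$ batches, and form $\widehat P_\ell$ as in Algorithm~\ref{alg}. With probability at least $1-3(2/3)^L$, every $V$ with values in $[0,H]$ satisfies
\begin{equation}\label{eq:sandwich}
0\le PV(z)-\Agg\big(\widehat P_1V(z),\dots,\widehat P_LV(z)\big)\le\frac{6HL}{\sqrt{N+L}} .
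\end{equation}
\end{lemma}

\begin{proof}
Call the successors $x$ and $y$, adding a dummy of probability and value zero if there is only one. Let
\[
Y_\ell=\frac{|X_\ell(x)-n_\ell P(x|z)|}{\sqrt{n_\ell+2}},
\]
which is unchanged if $x$ is replaced by $y$. Consider three events:
\begin{itemize}
\item[(i)] some batch has $X_\ell(x)\le(n_\ell+2)P(x|z)$;
\item[(ii)] some batch has $X_\ell(y)\le(n_\ell+2)P(y|z)$;
\item[(iii)] $\sum_\ell Y_\ell^2\le2L$.
\end{itemize}
The batches are independent. By Lemma~\ref{lem:binomial}, each of (i) and (ii) fails with probability at most $(1-1/e)^L$. Hoeffding's inequality gives $\PP(Y_\ell^2>t)\le2e^{-2t}$, so $\E e^{Y_\ell^2}\le1+\int_0^\infty2e^{-t}\,dt=3$. By Markov's inequality, (iii) fails with probability at most $(3/e^2)^L$. Each of the three bounds is below $(2/3)^L$.

Suppose that all three events hold, and take any $V$. By symmetry we may assume $g=V(x)-V(y)\ge0$. Write $p=P(x|z)$, $u_\ell=\widehat P_\ell V(z)$ and $v=PV(z)=V(y)+pg$. Then
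\begin{equation}\label{eq:key}
(n_\ell+2)(u_\ell-v)=\big(X_\ell(x)-n_\ell p\big)g-2v .
\end{equation}
For the batch in (i), the right side is at most $2pg-2v\le0$. So $\Agg(u)\le v$ by \eqref{eq:agg}.

Since $g,v\in[0,H]$, identity \eqref{eq:key} also gives $|u_\ell-v|\le H(Y_\ell+\sqrt2)/\sqrt{n_\ell+2}$. Using (iii) and $n_\ell+2\ge(N+L)/L$, we obtain
\[
\norm{u-v\mathbf 1}_2\le H\sqrt{\frac L{N+L}}\,\big(\sqrt{2L}+\sqrt{2L}\big)\le\frac{3HL}{\sqrt{N+L}} .
\]
Both $v-\bar u$ and $\sigma(u)$ are at most $\norm{u-v\mathbf 1}_2$. By \eqref{eq:agg}, their sum bounds $v-\Agg(u)$.
\end{proof}

\begin{remark}
The batches in (i) and (ii) may differ, and this matters. The proof of \cite[Corollary 4.11]{soar} asks one batch to satisfy both inequalities and treats them as independent. But the two counts add up to $n_\ell$, and for $p=1/2$ both inequalities hold only with probability $O(n_\ell^{-1/2})$. Lemma~\ref{lem:ensemble} therefore also repairs that step.
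\end{remark}

The second lemma is deterministic. Let $\Delta^k=c^k+\gamma PV^k-Q^{k+1}$ be the error of the $k$th backup.

\begin{lemma}\label{lem:policy}
On every run,
\[
\sum_k\ip{c^k-\Delta^k}{d^k-d^\expert}\le\frac{\log A}\eta+\eta H^3K+H .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, the left side equals $\sum_k\ip{Q^{k+1}-V^k}{d^k-d^\expert}$. At each state, $\log(\pi^{k+1}/\pi^k)+\eta Q^{k+1}$ does not depend on the action. Its average under $\pi^{k+1}$ is $\eta V^{k+1}$ plus a relative entropy, which is nonnegative. Hence, at every pair,
\begin{equation}\label{eq:ratio}
\log\frac{\pi^{k+1}}{\pi^k}\ge\eta\,(V^{k+1}-Q^{k+1}).
\end{equation}

\emph{The expert's term.} Summed over $k$, the left side of \eqref{eq:ratio} is $\log(\pi^{K+1}/\pi^1)\le\log A$. Since $V^1=0\le V^{K+1}$, it follows that $\sum_k\ip{V^k-Q^{k+1}}{d^\expert}\le(\log A)/\eta$.

\emph{The learner's term.} Inequality \eqref{eq:ratio} also gives $\pi^{k+1}\ge e^{-\eta H}\pi^k\ge(1-\eta H)\pi^k$. We can therefore couple episodes of the two policies, with a common length $T$, so that they separate with probability at most $\eta H$ at each step. Their last pairs then differ with probability at most $\eta H\,\E T=\eta H^2$. As $0\le Q^{k+1}\le H$,
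\[
\ip{Q^{k+1}}{d^k}\le\ip{Q^{k+1}}{d^{k+1}}+\eta H^3=\ip{V^{k+1}}{d^{k+1}}+\eta H^3 .
\]
Subtracting $\ip{V^k}{d^k}$ and telescoping gives $\sum_k\ip{Q^{k+1}-V^k}{d^k}\le\eta H^3K+H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
For each pair, draw an infinite sequence of independent successors in advance, and reveal the $i$th on the $i$th visit. This leaves the law of the run unchanged. Apply Lemma~\ref{lem:ensemble} to the first $N$ successors of each pair, for every $1\le N\le KH/\delta$. (For $N=0$, \eqref{eq:sandwich} always holds.) The total failure probability is at most $3(2/3)^LMKH/\delta\le\delta$. By Markov's inequality, the run has more than $KH/\delta$ transitions with probability at most $\delta$.

Let $N^k(z)$ count the visits to $z$ in the first $k$ episodes. Since $N^k\ge N^{k-1}$, with probability at least $1-2\delta$ we have, for all $k$,
\begin{equation}\label{eq:delta}
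0\le\Delta^k\le6HL\,b^k,\qquad\text{where } b^k(z)=\big(N^{k-1}(z)+L\big)^{-1/2}.
\end{equation}
The function $b^k$ is known before episode $k$ and takes values in $[0,L^{-1/2}]$. Given the past, $z^k$ has law $d^k$. By Hoeffding--Azuma and $L\ge\log(1/\delta)$, with probability at least $1-\delta$,
\[
\sum_k\ip{b^k}{d^k}\le\sum_kb^k(z^k)+\sqrt K .
\]
If episode $k$ is the $j$th to end at $z$, then $b^k(z)\le j^{-1/2}$. Writing $K_z$ for the number of episodes that end at $z$, we get $\sum_kb^k(z^k)\le2\sum_z\sqrt{K_z}\le2\sqrt{MK}$. Together with \eqref{eq:delta}, this yields
\[
\sum_k\ip{\Delta^k}{d^k-d^\expert}\le6HL\sum_k\ip{b^k}{d^k}\le18HL\sqrt{MK}.
\]
Adding Lemma~\ref{lem:policy} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}

This is the usual analysis of online gradient descent \cite{zinkevich}. Since $w^k$ depends on episode $k$, we center the martingale term at $w^{k-1}$. With $g^k=\phi(z^k)-\widehat\mu$, the $k$th summand is
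\begin{align*}
\ip{w^\star-w^k}{\mu^k-\mu^\expert}
={}&\ip{w^\star-w^{k-1}}{g^k}+\ip{w^{k-1}-w^k}{\mu^k-\mu^\expert}\\
&+\ip{w^\star-w^{k-1}}{\mu^k-\phi(z^k)}+\ip{w^\star-w^{k-1}}{\widehat\mu-\mu^\expert}.
\end{align*}
Both $g^k$ and $\mu^k-\mu^\expert$ are differences of nonnegative vectors of mass at most one, so their Euclidean norms are at most $\sqrt2$. Projection does not increase distances. Hence $\norm{w^k-w^{k-1}}_2\le\alpha\sqrt2$ and
\[
\norm{w^\star-w^k}_2^2\le\norm{w^\star-w^{k-1}}_2^2-2\alpha\ip{w^\star-w^{k-1}}{g^k}+2\alpha^2 .
\]
So the first terms sum to at most $D/(2\alpha)+\alpha K$, and the second terms to at most $2\alpha K$. Together these are at most $4\sqrt{DK}$.

Next, $\norm{w^\star-w^{k-1}}_\infty\le1$. The third terms are thus martingale differences in intervals of length $2$. With probability at least $1-\delta$, they sum to at most $\sqrt{2K\log(1/\delta)}$. Each fourth term is at most $\norm{\widehat\mu-\mu^\expert}_1$. \qed

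\section{Conclusions and Open Questions}

The guarantee for tabular SOAR-IL follows from identity \eqref{eq:key}, inequality \eqref{eq:ratio} and routine concentration. Because no covering is needed, the bound on the number of episodes drops by a factor $S^2$. The proof applies to every aggregation rule that satisfies \eqref{eq:agg}.

\paragraph{Open Questions}
Does a logarithmic ensemble suffice for every $K$ when the MDP is not binarized? Neither the argument of \cite{soar} nor ours decides this. For a fixed cost and a different ensemble algorithm, it does \cite{qom}.

\appendix

\section{Related Works}\label{app:related}

\paragraph{IL Theory}
Shani, Zahavy and Mannor \cite{shani} analyze imitation as a game between two no-regret learners, with exploration driven by bonuses. For discounted problems, Moulin and Neu \cite{mn} combine \eqref{eq:flow} with telescoping and the slow drift of the occupancy measure. They bound the drift through Pinsker's inequality and a comparison of relative entropies. Lemma~\ref{lem:policy} follows their plan and replaces those two steps by a coupling read off from \eqref{eq:ratio}. Their method is extended to imitation in linear MDPs in \cite{mnv}. Drawing the samples in advance is a standard device \cite{bandits}, as is bounding an $\ell_1$ deviation by a union over subsets \cite{weissman}.

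\paragraph{Exploration with ensembles}
Cassel, Levy and Mansour \cite{batch} introduced the minimum of batch means with denominator $n+2$. They proved its optimism for Bernoulli bandits from a binomial estimate of Wiklund \cite{wiklund}, and \cite{soar} follows this route. Cassel and Rosenberg \cite{qom} use Feige's inequality and a quantile of the batch means in finite-horizon MDPs with a fixed loss. There, optimism is needed only at the optimal value function, which does not depend on the data. Their theorem does not cover the data-dependent costs of Algorithm~\ref{alg}.

\paragraph{The binomial inequality}
Lemma~\ref{lem:binomial} is a special case of Feige's conjecture \cite{feige}; see \cite{egozcue} for identically distributed variables. The full conjecture was recently proved in \cite{fu,nie}, using a theorem of Vlassis and Thomas and inequalities of Gr\"unbaum type \cite{grunbaum}. The proof below can be viewed as the binomial case of that route, where neither result has to be quoted. Its use of Jensen's inequality for a log-concave survival function is classical \cite{barlow}.

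\section{Technical Lemmas}

\begin{lemma}\label{lem:binomial}
If $X\sim\mathrm{Bin}(n,p)$, then $\PP(X\le(n+1)p)\ge1/e$.
\end{lemma}

\begin{proof}
Let $m=\lfloor(n+1)p\rfloor$. We may assume $m<n$, since otherwise the probability is one. Let $U$ be the $(m+1)$st smallest of $n$ independent uniform variables on $[0,1]$, and put
\[
G(t)=\PP(U>t)=\sum_{j\le m}\binom njt^j(1-t)^{n-j}.
\]
The probability in question is $G(p)$. The density $-G'$ is proportional to $t^m(1-t)^{n-1-m}$, so $\E U=(m+1)/(n+1)>p$. The ratio $G/(-G')$ is a positive combination of the decreasing functions $(1-t)^{m+1-j}/t^{m-j}$ with $j\le m$. Hence $\log G$ is concave on $(0,1)$. Since $G$ is decreasing and $G(U)$ is uniform, Jensen's inequality gives
\[
\log G(p)\ge\log G(\E U)\ge\E\log G(U)=-1.\qedhere
\]
\end{proof}

\section{Running without binarization}\label{app:direct}

This appendix is a supplement, and nothing above depends on it. Like \cite{qom}, it uses Feige's inequality \cite[Theorem 1]{feige}: if $Z_1,\dots,Z_n$ are independent and nonnegative with mean one, then $\PP(\sum_iZ_i<n+1)\ge1/13$. Cassel and Rosenberg note that covering the value functions leads to an ensemble of size linear in $S$. We reach this size by the standard compression argument for random convex programs \cite{scenario}.

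\begin{proposition}
Run Algorithm~\ref{alg} directly on any finite MDP, with $\widehat\mu=\widehat\mu_{\mathrm E}$ and an ensemble size satisfying
\begin{equation}\label{eq:largeL}
L\ge S+13S\log(L+1)+13\log(2SAKH/\delta^2).
\end{equation}
Use the step sizes of Theorem~\ref{thm:main} with $H$ in place of $\Hb$. Then \eqref{eq:main} holds with $H$ in place of $\Hb$, with probability at least $1-5\delta$.
\end{proposition}

\begin{proof}
Binary transitions were used only in Lemma~\ref{lem:ensemble}. We show that in general \eqref{eq:sandwich} holds with an extra factor $\sqrt S$ on the right, except with probability $2\rho$, where $\rho=(L+1)^Se^{-(L-S)/13}$. By \eqref{eq:largeL}, $2\rho\cdot SAKH/\delta\le\delta$. The rest of the proof is then unchanged, with $\sqrt M$ replaced by $\sqrt{S\cdot SA}$.

\emph{Optimism.} Let $\xi_\ell=\widehat P_\ell(\cdot|z)-P(\cdot|z)$. For a fixed $V\ge0$, we have $\PP(\ip{\xi_\ell}V>0)\le12/13$. This is trivial if $PV(z)=0$ or the batch is empty. Otherwise it is Feige's inequality for the sampled values of $V/PV(z)$.

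For $I\subseteq[L]$, let $V_I$ be the point of least Euclidean norm in $\{V\ge0:\ip{\xi_\ell}V\ge1\text{ for all }\ell\in I\}$, when this set is nonempty. If optimism fails for some $V$, then $V_{[L]}$ exists, by \eqref{eq:agg} and scaling. The optimality conditions express $V_{[L]}$ as a nonnegative combination of normals of active constraints. By Carath\'eodory's theorem for cones, $S$ normals suffice. Thus $V_{[L]}=V_I$ for some $I$ with $|I|\le S$. For a fixed $I$, the batches outside $I$ are independent of each other and of $V_I$. So they all satisfy $\ip{\xi_\ell}{V_I}\ge1$ with probability at most $(12/13)^{L-S}$. There are at most $(L+1)^S$ such sets $I$, so optimism fails with probability at most $\rho$.

\emph{Accuracy.} Redefine $Y_\ell=\max_B|X_\ell(B)-n_\ell P(B|z)|/\sqrt{n_\ell+2}$, where $B$ ranges over sets of states. For $0\le V\le H$, we still have $|u_\ell-v|\le H(Y_\ell+\sqrt2)/\sqrt{n_\ell+2}$. Complementary sets have the same deviation, so $\E e^{Y_\ell^2}\le3\cdot2^{S-1}\le3^S$. Hence $\sum_\ell Y_\ell^2\le2SL$, except with probability $(3/e^2)^{SL}\le\rho$. The last paragraph of the proof of Lemma~\ref{lem:ensemble} now gives the claimed bound.
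\end{proof}

The least $L$ satisfying \eqref{eq:largeL} is $\Ot(S)$, and it gives the $S^4A$ rate of \eqref{eq:original}. Moreover, for any fixed MDP, the original choice $L=\lceil36\log(SAK/\delta)\rceil$ satisfies \eqref{eq:largeL} for all sufficiently large $K$. Indeed, once $K\ge H$, the last term of \eqref{eq:largeL} is at most $26\log(SAK/\delta)$.

\end{document}
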